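# A Game Between Several Dubins Cars: How Many Conic Sensors Keep an Evader in View Forever?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A car that only moves forward and carries a forward-looking sensor must drive toward whatever it watches. We ask how many such cars are needed to watch an evader without interruption. The pursuers are Dubins cars in the obstacle-free plane, each with a semi-infinite cone of half-angle $\phi_d\in(0,\pi/2)$. Collisions and occlusions are ignored. From some time on, at least $k$ cones must contain the evader at every instant. We prove that $\lfloor k(1+\cos\phi_d)\rfloor+1$ pursuers achieve this from every initial state, against any evader with a known speed bound. In particular, two suffice for $k=1$, however narrow the cones and however fast the evader. This number is optimal against an evader that can stop. It is also optimal against an identical Dubins car, provided that only observations from beyond a sufficiently large distance count. Without that proviso the answer changes: $k+M$ pursuers suffice against an identical car, where $M$ depends only on $\phi_d$.

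## 1 Introduction

Watching a moving agent is difficult for a robot that cannot stop and whose sensor is fixed to its body. Ruiz [1] modeled this task as a game between two identical Dubins cars. The pursuer carries a semi-infinite cone aligned with its heading, and the evader tries to leave that cone. The usable part computed in [1] lies within distance $1+\sin\phi_d$ of the pursuer. Thus the pursuer is vulnerable only when it is close to the evader, yet it cannot look at the evader without driving toward it.

This suggests a question that does not arise for a circular sensor. Can several pursuers take turns, some looking while the others drive away, and how many are needed? We study it for $k$ simultaneous observers. The case $k=1$ is plain surveillance, and $k=2$ is the minimum needed to triangulate from bearings.

A rough count suggests the answer. A car that watches a fixed point approaches it at speed at least $\cos\phi_d$, and a car that does not watch it recedes at speed at most $1$. Hence $N$ cars should need $N-k>k\cos\phi_d$. This count ignores three things. The evader can chase one pursuer indefinitely and so remove it from the rotation. A Dubins evader cannot stand still. Finally, a pursuer that gets just behind an identical evader never needs to be relieved. We show that the first effect costs the team nothing, that the second gains it nothing at long range, and that the third changes the answer for large $k$. We work with explicit strategies and differential inequalities, so we do not need the singular surfaces of Isaacs' method [2].

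Section 2 reviews earlier work and lists the contributions, and Section 3 defines the game. Sections 4 and 5 give the strategies of the pursuers and of the evader. Section 6 treats surveillance at close range. Section 7 collects the results, and Section 8 concludes.

## 2 Related work

In [1], time-optimal trajectories are computed near the end of the game with one pursuer, and the decision problem is left open. Greenfeld [3] considered the same two cars with a circular sensor. We keep the vehicles and the sensor of [1], but our unknown is the size of the team, and the horizon is infinite.

Lewin and Olsder [4] introduced conic surveillance for one turn-limited pursuer and an omnidirectional evader. In [5], the pursuer is a Reeds–Shepp car. It holds a sufficiently slow evader by reversing, while a faster evader escapes from every state. Our pursuers cannot reverse, yet two of them hold an evader of any given speed. Morbidi, Bullo and Prattichizzo [6] give sufficient conditions for a follower with variable speed to keep a leader in a bounded visibility set, and extend them to chains of vehicles.

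Surveillance games with two pursuers were recently studied by Braun, Coutinho, Molloy and Shames [7] and by Rubio and Ruiz [8]. Both concern the escape time from circular detection regions, where sensing does not restrict a pursuer's heading. Kranakis, MacQuarrie, Morales-Ponce and Urrutia [9] study uninterrupted coverage by rotating directional antennae. Their sensors are stationary, so looking costs no distance. We know of no earlier determination of the number of pursuers needed in the conic game.

We borrow several standard ideas. Average velocities are produced by alternating headings, as in relaxed control. Turns of duty are assigned by McNaughton's wrap-around rule [10]. Retracing the opponent's path goes back at least to Cockayne [11], and copying its turns is a familiar device in the game of two identical cars [12]. Our main lower bound uses a storage function in the sense of Willems [13].

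### 2.1 Contributions

Let $\phi_d\in(0,\pi/2)$, let $k\ge1$, and put
$$N_k=\lfloor k(1+\cos\phi_d)\rfloor+1 .$$

- After a finite deployment, $N_k$ pursuers can keep $k$ cones on any evader with a known speed bound, from beyond any prescribed distance (Theorem 4).
- Fewer pursuers fail from every initial state against an evader at rest (Proposition 7). They also fail against an identical car that drives in a circle, if they must observe it from beyond a distance $R_0(\phi_d)$ (Theorem 8). Both results include the critical case $N=k(1+\cos\phi_d)$.
- If the evader is an identical car and observations at any distance count, the number needed lies between $k+1$ and $k+M(\phi_d)$ (Proposition 6 and Theorem 10).

## 3 Problem definition

Write $h(\theta)=(\cos\theta,\sin\theta)$. The $N$ pursuers and the evader obey
$$\dot P_i=h(\theta_i),\quad \dot\theta_i=\nu_i,\qquad \dot E=h(\theta_e),\quad\dot\theta_e=\nu_e, \tag{1}$$
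with measurable controls in $[-1,1]$. The cars are points that neither collide with nor hide one another. Where stated, we allow other evaders.

Pursuer $i$ *sees* the evader if
$$(E-P_i)\cdot h(\theta_i)\ge |E-P_i|\cos\phi_d .$$
Given a stand-off distance $R\ge0$, it *observes* the evader if, in addition, $|E-P_i|\ge R$. The sensor of [1] corresponds to $R=0$. The evader is *$(k,R)$-covered* when at least $k$ pursuers observe it.

The players have complete information. A team strategy is a nonanticipative map from the evader's motion to the pursuers' controls. It *wins* if, against every motion, the evader is $(k,R)$-covered at all sufficiently late times. Let $N(k,R)$ be the least $N$ for which the team has a winning strategy against the identical evader (1) from every initial state.

For one pursuer, with heading $\theta_p$ and control $\nu_p$, we also use the reduced coordinates of [1]. These are the distance $r$, the clockwise bearing $\phi$, and $\theta=\theta_p-\theta_e$. With $\psi=\theta-\phi$, they satisfy
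$$\dot r=\cos\psi-\cos\phi,\qquad \dot\phi=\nu_p+\omega,\qquad \dot\psi=-\nu_e-\omega,\qquad \omega=\frac{\sin\psi+\sin\phi}{r}. \tag{2}$$

Over a time interval of length $\pi$, a car advances at least $\int_{-\pi/2}^{\pi/2}\cos u\,du=2$ along its heading at the midpoint of the interval. Consequently,
$$\text{no car stays forever in a disc of radius }1/2. \tag{3}$$

## 4 Motion strategies of the pursuers

In this section the evader follows an arbitrary $V$-Lipschitz path, where $V\ge0$ is known. Each pursuer is assigned a reference point, called its *station*. Time is divided into rounds, during which the pursuers move in open loop near their stations.

### 4.1 Average velocities

Fix $\beta\in(0,\phi_d)$ and put $\kappa=1+\cos\beta$. Let $B$ be the closed unit disc. For a unit vector $e$ and $\lambda\in[0,1]$, define the convex sets
$$Q(e)=\{w\in B: w\cdot e\ge\cos\beta\},\qquad K_\lambda(e)=\lambda Q(e)+(1-\lambda)B .$$
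The set $K_\lambda(e)$ describes the average velocities of a car that looks in direction $e$ for a fraction $\lambda$ of the time.

**Lemma 1.** *Let a car have heading vector $e$, and let $w\in B$ and $L\ge0$. There is a control of duration $L$ that restores the heading $e$ and produces a displacement within $8\pi$ of $Lw$. If $w\in Q(e)$, the heading stays within angle $\beta$ of $e$.*

*Proof.* Let $\gamma=\arccos(w\cdot e)$, and let $e_\pm$ be the rotations of $e$ by $\pm\gamma$. Then $w=pe_++(1-p)e_-$ for some $p\in[0,1]$. If $L<4\gamma$, drive straight. Otherwise turn to $e_+$, drive straight for time $p(L-4\gamma)$, turn through $e$ to $e_-$, drive straight for time $(1-p)(L-4\gamma)$, and turn back to $e$. The turns take time $4\gamma$. In both cases the error is at most $8\gamma\le8\pi$. If $w\in Q(e)$, then $\gamma\le\beta$. ∎

We need two subsets of $K_\lambda(e)$. Since $Q(e)$ contains the disc with center $\frac\kappa2e$ and radius $1-\frac\kappa2$,
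$$K_\lambda(e)\supset\tfrac{\lambda\kappa}2e+\left(1-\tfrac{\lambda\kappa}2\right)B. \tag{4}$$
In coordinates $(w_1,w_2)$ along $e$ and its normal, we also have
$$K_\lambda(e)\supset\{w\in B:\ w_1\ge\lambda\kappa-1,\ |w_2|\le\lambda\sin\beta\}. \tag{5}$$
Indeed, $Q(e)\subset K_\lambda(e)$, which covers the points with $w_1\ge\cos\beta$. Every other point of the right side lies between $(\cos\beta,w_2)\in Q(e)$ and $(\lambda\kappa-1,w_2)\in\lambda Q(e)-(1-\lambda)e$.

### 4.2 One round

Given $\varepsilon>0$, put
$$T=\frac{80}{\varepsilon},\quad \Delta=80+(1+V)(T+\pi),\quad \sigma=\min(\beta,\phi_d-\beta),\quad A=R+\frac{2\Delta}{\sin\sigma}. \tag{6}$$
A round consists of an *alignment* of duration $\pi$, followed by a *main part* of duration $T$.

Consider a pursuer that starts a round at a point $P^0$ within $80$ of its station $S$. Let $X$ be the evader's position at that moment. Let $e$ be the unit vector from $S$ toward $X$, chosen arbitrarily if $X=S$. The pursuer receives a velocity $w$ and a fraction $\lambda$ such that
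$$w+\varepsilon B\subset K_\lambda(e). \tag{7}$$
It also receives a *duty period* in the main part, namely an arc of length $\lambda T$ in $\mathbb R/T\mathbb Z$. This arc cuts the main part into at most three intervals. By (7), we can write
$$w+(S-P^0)/T=\lambda w'+(1-\lambda)w'',\qquad w'\in Q(e),\quad w''\in B .$$

During the alignment, the pursuer turns at full rate to $e$ by the shorter way and then drives straight. On each interval of the main part it applies Lemma 1, with $w'$ on duty and $w''$ off duty. Its next station is $S+Tw$. We call the pursuer *clear* in this round if $|X-S|\ge A$.

**Lemma 2.** *The pursuer ends the round within $80$ of its next station. If it is clear, it observes the evader throughout its duty period. If it is clear and also played the preceding round, it observes the evader throughout the alignment as well.*

*Proof.* The position error is at most $\pi+3\cdot8\pi<80$. During the round, including its endpoints,
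$$|(E-P)-(X-S)|\le\Delta. \tag{8}$$
For a clear pursuer, therefore, $|E-P|\ge R+\Delta$, and $E-P$ is within angle $\sigma$ of $e$. It observes the evader whenever its heading is within $\beta$ of $e$. By Lemma 1, this holds on duty.

Let $X^-,S^-,e^-$ be the data of the preceding round. Applying (8) at the common endpoint of the two rounds gives $|(X^--S^-)-(X-S)|\le2\Delta$. Hence $e^-$ is within angle $\sigma\le\beta$ of $e$. The alignment turns the heading from $e^-$ to $e$, which proves the last claim. ∎

### 4.3 The formation

When the evader is far from all stations, the pursuers share the duty equally and the stations stay fixed. When it comes near a station, that pursuer is excused. The others must then look for too large a fraction of the time to hold their positions. The remedy is to place the stations on a regular polygon and translate the whole polygon, with the excused vertex in front.

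**Lemma 3.** *Let $N=\lfloor k\kappa\rfloor+1$, and suppose that $k=1$ or $N<2k$. There are $\eta\in(0,1)$ and $\varepsilon>0$ with the following property. Let $S_1,\dots,S_N$ be the vertices of a regular $N$-gon of circumradius $D$ (two antipodal points if $N=2$). Let $X$ be any point, and let $e_i$ point from $S_i$ toward $X$. Then there are $w$ and $\lambda_i\in[0,1]$ such that*
$$\sum_i\lambda_i=k,\qquad w+\varepsilon B\subset K_{\lambda_i}(e_i)\quad\text{for all }i .$$
*Moreover, at most one index satisfies $|X-S_i|<\eta D$, and that index has $\lambda_i=0$.*

*Proof.* We may assume that the $S_i$ lie on the unit circle centered at the origin. Note that $N-1\le k\kappa<N$ and $k\le N-1$.

Suppose first that $X=S_j$. We take $\lambda_j=0$ and $w=\mu S_j$ with $0<\mu<1$, so $w$ is interior to $K_0=B$. For $i\equiv j+m \pmod N$ with $1\le m\le N-1$, the coordinates of $w$ relative to $e_i$ satisfy
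$$w_1=\mu\sin\frac{\pi m}N,\qquad |w_2|=\mu\left|\cos\frac{\pi m}N\right| .$$
We choose $\mu$ and the remaining $\lambda_i$ so that $w$ is interior to each $K_{\lambda_i}(e_i)$.

*Case 1: $k=1$.* Then $N=2$. Take $\lambda_i=1$ and $\mu\in(\cos\beta,1)$.

*Case 2: $k\ge2$ and $\beta\ge\pi/4$.* Then $N\ge3$. Take
$$\lambda_i=\lambda=\frac k{N-1},\qquad \mu=\frac1{(N-1)\sin(\pi/N)}\le\frac N{2(N-1)}<1 .$$
We have $w_1\ge1/(N-1)>\lambda\kappa-1$. Since $\lambda\ge1/\kappa$, we also have
$$|w_2|\le\frac{\cot(\pi/N)}{N-1}<\frac25<\tan\frac\pi8\le\tan\frac\beta2\le\lambda\sin\beta .$$
For the second inequality, the quotient equals $1/(2\sqrt3)$ when $N=3$, equals $1/3$ when $N=4$, and is at most $N/(\pi(N-1))\le5/(4\pi)$ when $N\ge5$. Now apply (5).

*Case 3: $k\ge2$ and $\beta<\pi/4$.* From $k\kappa<N\le2k-1$ we obtain $k(1-\cos\beta)>1$. Hence $k\ge4$ and $N\ge7$. Take $\mu=1/2$. The point $w$ is interior to the disc (4) exactly when
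$$\lambda_i\kappa<\frac{1-|w|^2}{1-w_1}=\frac{3}{4-2\sin(\pi m/N)}=:\Lambda_m .$$
Since $\sum_m\sin(\pi m/N)=\cot\frac\pi{2N}$, the Cauchy–Schwarz inequality gives
$$\Lambda:=\sum_m\Lambda_m\ge\frac{3(N-1)^2}{4(N-1)-2\cot\frac{\pi}{2N}} .$$
The right side is at least $N$ if $2N\cot\frac\pi{2N}\ge N^2+2N-3$. As $\cot x\ge1/x-x/2$ on $(0,1]$, it suffices that
$$(4/\pi-1)N^2-2N+3-\pi/2\ge0 .$$
This expression exceeds $0.8$ at $N=7$ and increases afterward. Thus $\Lambda\ge N>k\kappa$. The fractions $\lambda_i=k\Lambda_m/\Lambda$ sum to $k$ and satisfy $\lambda_i\kappa<\Lambda_m\le3/2<\kappa$, as required.

Rotating $e$ rotates $K_\lambda(e)$. Hence, for small $\varepsilon$ and small $\eta<\sin(\pi/N)$, the same choices work whenever $|X-S_j|<\eta$. These $N$ neighborhoods are disjoint. For $X$ outside all of them, take $w=0$ and $\lambda_i=k/N$. By (4), $K_{\lambda_i}(e_i)\supset(1-k\kappa/N)B$, so it suffices to require also that $\varepsilon\le1-k\kappa/N$. ∎

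### 4.4 The relay

**Theorem 4.** *Let $\phi_d\in(0,\pi/2)$, $k\ge1$ and $V,R\ge0$. From any initial poses, $N_k$ pursuers can keep every $V$-Lipschitz evader $(k,R)$-covered for all $t\ge t_0$. The time $t_0$ depends only on $\phi_d,k,V,R$ and the pursuers' initial positions.*

*Proof.* We have $N_k\le2k$. If $N_k=2k$, the team splits into $k$ independent pairs, each playing the strategy for $k=1$. We may therefore assume that $k=1$ or $N_k<2k$.

Choose $\beta<\phi_d$ so close to $\phi_d$ that $\lfloor k\kappa\rfloor+1=N_k$. Take $\eta,\varepsilon$ from Lemma 3 and the constants (6). Place the stations on a regular polygon of circumradius $D\ge A/\eta$. By Lemma 1, the pursuers can all arrive within $80$ of their stations at a common time. From then on they play consecutive rounds.

In each round, Lemma 3 supplies $w$ and the $\lambda_i$. Lay half-open intervals of lengths $\lambda_iT$ end to end on $[0,kT)$, and reduce them modulo $T$ to obtain the duty periods [10]. Since each $\lambda_i\le1$, there are $k$ distinct pursuers on duty at each instant. All stations move by $Tw$, so the polygon is preserved, and Lemma 2 allows the construction to continue indefinitely.

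Every pursuer with $\lambda_i>0$ is clear, so the evader is covered during each main part. At least $N_k-1\ge k$ pursuers are clear, so it is also covered during each alignment after the first. ∎

Two well-separated pursuers need no deployment. In the terms of [1], the escape time is then infinite.

**Corollary 5.** *For every $\phi_d\in(0,\pi/2)$ and $V\ge0$ there is $D_0$ with the following property. Suppose that two pursuers start at least $D_0$ apart, and that one of them sees the evader from a distance of at least $D_0$. Then they can keep any $V$-Lipschitz evader in the union of their cones for all $t\ge0$.*

*Proof.* Use the strategy above with $k=1$, $R=0$ and $D_0=2A/\eta$, taking the initial positions as stations. Only the first alignment remains to be checked. The pursuer that initially sees the evader is clear, and its heading at time $t\le\pi$ is within $\max(\phi_d-t,0)$ of $e$. Its line of sight starts along $e$, turns at rate at most $(1+V)/\Delta\le1$, and stays within $\sigma$ of $e$. The bearing is therefore at most $\max(\phi_d-t,0)+\min(t,\sigma)\le\phi_d$. ∎

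## 5 Motion strategies of the evader

### 5.1 One spare pursuer is always needed

**Proposition 6.** *Suppose that the identical evader starts with heading opposite to that of pursuer 1, at any position. Against every team strategy, it can be outside the cone of pursuer 1 at arbitrarily late times. Hence $N(k,R)\ge k+1$ for all $R\ge0$.*

*Proof.* Let $\delta=\frac14\cos\phi_d$. The evader drives straight on $[0,\delta]$ and then plays $\nu_e(t)=\nu_1(t-\delta)$. Against a nonanticipative strategy, this defines the play successively on intervals of length $\delta$.

For $t\ge\delta$, the sum $E(t)+P_1(t-\delta)$ is constant. Choose the origin so that it vanishes. Then $|E+P_1|\le\delta$, and whenever pursuer 1 sees the evader,
$$-2P_1\cdot\dot P_1+\delta\ge(2|P_1|-\delta)\cos\phi_d .$$
This gives $\frac12\frac d{dt}|P_1|^2\le(\frac14-|P_1|)\cos\phi_d$. If that held at all late times, we would eventually have $|P_1|\le1/2$ forever, contrary to (3). ∎

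### 5.2 An evader at rest

Put $\kappa_d=1+\cos\phi_d$. Regard $\phi$ as a point of the circle, and let $I(\phi)$ be the indicator of $|\phi|\le\phi_d$. Define the loss $g$ by
$$-\cos\phi=1-\kappa_dI(\phi)-g(\phi). \tag{9}$$
Thus $g=\cos\phi-\cos\phi_d$ inside the cone, and $g=1+\cos\phi$ outside it. The loss is nonnegative and vanishes exactly on $Z=\{\phi_d,-\phi_d,\pi\}$. It has a positive lower bound outside any neighborhood of $Z$.

**Proposition 7.** *If $N\le k(1+\cos\phi_d)$, no motion of $N$ pursuers keeps an evader at rest $(k,0)$-covered at all late times.*

*Proof.* Suppose otherwise. Each pursuer satisfies $\dot r=-\cos\phi$, except at the isolated times when $r=0$. Summing (9) gives $\frac d{dt}\sum r_i\le-\sum g(\phi_i)$ at almost all late times. Hence, for any one pursuer, $r$ is bounded and $\int^\infty g(\phi)\,dt<\infty$.

We have $|\dot r|\le1$, and $|\dot\phi|\le5$ while $r\ge1/4$. Fix a neighborhood of $Z$. Each time at which $r\ge1/2$ and $\phi$ is outside that neighborhood starts an interval that contributes a fixed positive amount to the integral. Such times are therefore bounded. In particular, $|\dot r|\ge\frac12\cos\phi_d$ at all late times with $r\ge1/2$.

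If $\dot r>0$ at such a time, continuity keeps it positive, and $r$ is unbounded. Otherwise $r$ eventually stays at most $1/2$, contrary to (3). ∎

### 5.3 An identical evader on a circle

A Dubins evader replaces rest by circling. At distance $r$ this perturbs the balance above by terms of order $1/r$, which the pursuers might exploit by weaving in phase with the evader. We show that they cannot do so at long range.

**Theorem 8.** *For every $\phi_d\in(0,\pi/2)$ there is $R_0$, independent of $k$ and $N$, with the following property. Let $R\ge R_0$ and $N\le k(1+\cos\phi_d)$, and let the identical evader play $\nu_e\equiv-1$. For every initial state and all pursuer controls, $(k,R)$-coverage fails at arbitrarily late times.*

*Proof.* Consider one pursuer, and let $\rho$ be its distance from the center of the evader's circle. Then $|\rho-r|\le1$ and $\rho^2=(r-\sin\psi)^2+\cos^2\psi$. From (2),
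$$\rho\dot\rho=-(r-\sin\psi)\cos\phi+\cos\psi\sin\phi .$$
Thus, for $\rho\ge3$,
$$\dot\rho=-\cos\phi+\frac{\cos\psi\sin\phi}\rho+O(\rho^{-2}),\qquad \dot\psi=1+O(\rho^{-1}),\qquad|\dot\phi|\le2. \tag{10}$$
All constants in this proof depend only on $\phi_d$.

Choose smooth functions $a,b$ on the circle with $a=-1$ and $b=\pm\sin\phi_d$ near $\pm\phi_d$, and with $a=1$ and $b=0$ near $\pi$. Put $c=\frac12\cos\phi_d$. For some constant $C$,
$$|a'|+|b'|\le Cg,\qquad(\sin\phi-b)^2\le Cg,\qquad a\cos\phi\le-c+Cg. \tag{11}$$
Away from $Z$, these follow from the lower bound on $g$. Near $Z$, the first and third follow from the choice of $a$ and $b$. The second holds near $\pi$ because $\sin^2\phi\le2(1+\cos\phi)$. It holds near $\pm\phi_d$ because $g$ is there at least a constant times the distance to $\pm\phi_d$.

Define
$$\Psi=\rho-\frac{b(\phi)\sin\psi}{\rho}+\frac{a(\phi)}{\sqrt\rho}.$$
The middle term cancels the evader's oscillation at the bearings in $Z$. The last term will make the inequality strict. By (9), (10) and the first bound in (11),
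$$\dot\Psi=1-\kappa_dI-g+\frac{(\sin\phi-b)\cos\psi}\rho+\frac{a\cos\phi}{2\rho^{3/2}}+O(g\rho^{-1/2})+O(\rho^{-2}).$$
The second bound in (11) gives $|\sin\phi-b|/\rho\le g/2+C/(2\rho^2)$. Using the third as well, we obtain
$$\dot\Psi\le1-\kappa_dI-\frac g2-\frac c{2\rho^{3/2}}+O(g\rho^{-1/2})+O(\rho^{-2}).$$
Hence there is $\rho_0\ge3$ such that, for $\rho\ge\rho_0$,
$$\dot\Psi\le1-\kappa_dI-\tfrac c4\rho^{-3/2},\qquad|\Psi-\rho|\le1. \tag{12}$$

Set $U=\max(\Psi,\rho_0+2)$ for $\rho\ge\rho_0$, and $U=\rho_0+2$ otherwise. Since $U$ is constant for $\rho\le\rho_0+1$, it is locally Lipschitz along trajectories. Let $R_0=\rho_0+5$, and let $J$ be the indicator that the pursuer observes the evader. We claim that, almost everywhere,
$$\dot U\le1-\kappa_dJ-\tfrac c{12}U^{-3/2}. \tag{13}$$
Where $U>\rho_0+2$, this follows from (12), since $J\le I$ and $\rho\le2U$. Where $U=\rho_0+2$, we have $r\le\rho_0+4<R$, so $J=0$. Also $\dot U=0$ almost everywhere on that set, so (13) holds there too.

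Let $W>0$ be the sum of the functions $U$ over all pursuers. On any interval of coverage, (13) gives
$$\dot W\le N-k\kappa_d-\tfrac c{12}W^{-3/2}\le-\tfrac c{12}W^{-3/2}.$$
Thus $W^{5/2}$ decreases at rate at least $5c/24$, and the interval is bounded. ∎

## 6 Surveillance at close range

The stand-off distance in Theorem 8 cannot be removed. A pursuer that gets just behind an identical evader can follow a translate of its path forever. A group of bounded size can force the evader either to allow this or to keep its distance.

### 6.1 Following the evader

**Lemma 9.** *Suppose that at some instant $\theta_e-\theta_p\equiv s\pmod{2\pi}$ with $s\in[\phi_d/2,\phi_d]$, and that*
$$z=E-P-\int_0^sh(\theta_p+u)\,du\quad\text{satisfies}\quad|z|\le\zeta:=\cos\frac{\phi_d}2-\cos\phi_d .$$
*Then this pursuer can see the identical evader at all later times.*

*Proof.* The pursuer plays $\nu_p=1$ for time $s$, and then $\nu_p(t)=\nu_e(t-s)$. This gives $E(t)=P(t+s)+z$. Let $n$ be the inward unit normal of either side of its cone at time $t$. For $|\gamma|\le u\le\phi_d$,
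$$n\cdot h(\theta_p(t)+\gamma)=\sin(\phi_d\pm\gamma)\ge\sin(\phi_d-u).$$
Since $|\theta_p(t+u)-\theta_p(t)|\le u$, we get
$$n\cdot(E(t)-P(t))\ge\int_0^s\sin(\phi_d-u)\,du-|z|\ge0 .$$
The cone is the intersection of these two half-planes. ∎

### 6.2 An escort of bounded size

**Theorem 10.** *For every $\phi_d\in(0,\pi/2)$ there is an integer $M$ such that $N(k,0)\le k+M$ for all $k\ge1$.*

*Proof.* Take $\beta=\phi_d/2$, $\varepsilon=1-\kappa/2$, $V=1$ and $R=0$ in (6). Let $m=\lceil4\pi/\phi_d\rceil$. Choose a finite set $G$ such that every point of $(A+82)B$ is within $\zeta$ of $G$, and put $M=m|G|$.

The strategy has stages $n=0,1,\dots,k$. In stage $n$, there are $n$ pursuers following the evader as in Lemma 9. In stage $k$ nothing more is needed. For $n<k$, the remaining pursuers form a *core* of $k-n$ cars and an *escort* of $M$ cars.

*Deployment.* Choose a station $S$ and bring the core to it. Divide the escort into $m$ classes. Bring the cars of class $j$ to the positions $S+G$, all with heading $2\pi j/m$. These poses can be reached exactly and simultaneously. Indeed, any two poses are joined by an admissible path [14], and a car can wait for any time of at least $2\pi$ on a closed path made of two half circles and two segments.

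*Rounds.* We maintain two properties at the start of each round. Every core car is within $80$ of $S$. Class $j$ has heading $2\pi j/m$ and occupies $F_j+G$ for some $F_j$ with $|F_j-S|\le80$.

Suppose that $|E-S|\ge A$ at the start of a round. The core plays the round of Section 4.2 with $\lambda=1$ and $w=\frac\kappa2e$, for which (7) holds by (4). All cars of class $j$ apply the same control from Lemma 1, with duration $T+\pi$ and velocity
$$\frac{S+Tw-F_j}{T+\pi}.$$
This velocity lies in $B$, because $T|w|+80=T$. Both properties then hold for the next station $S+Tw$. By Lemma 2, the whole core sees the evader throughout such rounds, except possibly during the first alignment of the stage.

Suppose instead that $|E-S|<A$. Since $2\pi/m\le\phi_d/2$, some class $j$ has heading difference $s\in[\phi_d/2,\phi_d]$ with the evader. The point $E-\int_0^sh(2\pi j/m+u)\,du$ is within $A+82$ of $F_j$. Hence some car of that class satisfies the hypothesis of Lemma 9. It follows the evader from then on, one core car joins the escort, and stage $n+1$ begins.

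Every play has a last stage. If it is stage $k$, the followers provide the coverage. If it is stage $n<k$, the $n$ followers and the $k-n$ core cars provide it at all late times. ∎

## 7 Discussion of the decision problem

For an identical evader and $\phi_d\in(0,\pi/2)$, the results above give
$$\begin{aligned}
k+1\le N(k,R)&\le N_k &&\text{for all }R\ge0,\\
N(k,R)&=N_k &&\text{for }R\ge R_0(\phi_d),\\
N(k,0)&\le k+M(\phi_d).
\end{aligned}$$

The first line determines $N(k,R)=k+1$ for every $R$ whenever $k\cos\phi_d<1$. In particular, exactly two pursuers are needed for plain surveillance with the sensor of [1], whatever its aperture.

For $R\ge R_0$, the winner does not depend on the initial state: the team wins precisely when $N>k(1+\cos\phi_d)$. For example, three pursuers maintain two simultaneous long-range observations precisely when $\phi_d>60^\circ$. By Theorem 4 and Proposition 7, the same criterion holds for every $R\ge0$ against an evader of bounded speed that can stop. The table lists some values of $N_k$.

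| $\phi_d$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=10$ |
|---|---|---|---|---|---|---|
| $40^\circ$ | 2 | 4 | 6 | 8 | 9 | 18 |
| $60^\circ$ | 2 | 4 | 5 | 7 | 8 | 16 |
| $75^\circ$ | 2 | 3 | 4 | 6 | 7 | 13 |

As $k\to\infty$, the number of pursuers per required observer of an identical car tends to $1+\cos\phi_d$ for $R\ge R_0$, and to $1$ for $R=0$. The two team strategies offer different guarantees. The relay starts coverage at a time known in advance, and it reads only the evader's position, once per round. The escort also uses the evader's heading, and the evader can influence when its finitely many interruptions occur.

## 8 Conclusions and future work

We determined how many Dubins cars with conic sensors are needed to keep $k$ cones on an identical car from long range, or on an evader of bounded speed that can stop. In both cases the number is $\lfloor k(1+\cos\phi_d)\rfloor+1$. A faster evader forces a larger formation in our strategy, but no additional pursuers. When close observations of an identical car count, a number of spare pursuers independent of $k$ is enough.

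We have not determined $N(k,0)$ when $k\cos\phi_d\ge1$, and we have not optimized $D_0$, $R_0$ or $M$. It also remains open whether the number of spare pursuers at close range can be bounded independently of $\phi_d$.

## References

[1] U. Ruiz, A game between two identical Dubins cars: evading a conic sensor in minimum time. arXiv:2406.08637 (2024).

[2] R. Isaacs, *Differential Games*. Wiley (1965).

[3] I. Greenfeld, A differential game of surveillance evasion of two identical cars. *J. Optim. Theory Appl.* 52 (1987).

[4] J. Lewin, G. J. Olsder, Conic surveillance evasion. *J. Optim. Theory Appl.* 27 (1979).

[5] U. Ruiz, Minimum-time escape from the conic field of view of a Reeds–Shepp pursuer: classification and game value for a slower or equally fast evader. arXiv:2610.27629 (2026).

[6] F. Morbidi, F. Bullo, D. Prattichizzo, Visibility maintenance via controlled invariance for leader-follower Dubins-like vehicles. arXiv:1011.6127 (2010).

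[7] P. Braun, D. Coutinho, T. L. Molloy, I. Shames, Semi-explicit solutions to the prying-pedestrian surveillance-evasion differential game and extensions to two pursuers. arXiv:2607.21087 (2026).

[8] J. Rubio, U. Ruiz, Escaping two moving sensing disks: explicit characteristics and the complete value of a two-pursuer detection game. arXiv:2611.35754 (2026).

[9] E. Kranakis, F. MacQuarrie, O. Morales-Ponce, J. Urrutia, Uninterrupted coverage of a planar region with rotating directional antennae. *ADHOC-NOW* (2012).

[10] R. McNaughton, Scheduling with deadlines and loss functions. *Management Science* 6 (1959).

[11] E. Cockayne, Plane pursuit with curvature constraints. *SIAM J. Appl. Math.* 15 (1967).

[12] A. W. Merz, The game of two identical cars. *J. Optim. Theory Appl.* 9 (1972).

[13] J. C. Willems, Dissipative dynamical systems, Part I: general theory. *Arch. Rational Mech. Anal.* 45 (1972).

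[14] L. E. Dubins, On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. *Amer. J. Math.* 79 (1957).
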